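\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bK}{{\mathbf K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lodd}{\lambda_{\rm odd}}
\newcommand{\wD}{\widetilde D}

\begin{document}
\title{The complexity of worst-case expectations over\\ sum-of-squares densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Klerk, Kuhn and Postek proposed ambiguity sets made of distributions with
sum-of-squares densities of degree at most $2r$, and showed that the resulting
worst-case expectations are tractable for fixed $r$. We prove two limits on this
tractability, both for the uniform reference measure on the $m$-dimensional
hypercube. First, when $r$ is part of the input and written in unary, estimating the
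worst-case expectation of a quadratic form to inverse-polynomial accuracy is complete
for QMA, the quantum analogue of NP. The classical robust counterpart lies in NP.
Hence, unless $\mathrm{QMA}=\mathrm{NP}$, restricting the adversary to polynomial
densities makes the problem strictly harder. Second, under the strong exponential time
hypothesis, for no fixed $r\ge3$ and $\delta>0$ can the worst-case expectation of a
quartic with $b$-bit coefficients be computed to $b$ bits in time
$m^{r-\delta}b^{O(1)}$. Both results apply equally to Lasserre's measure-based upper
bounds for polynomial optimization.
\end{abstract}

\noindent{\bf Keywords:} distributionally robust optimization, sum-of-squares
polynomials, computational complexity, QMA, Legendre polynomials

\noindent{\bf AMS classification:} 90C22, 90C15, 90C60, 68Q17

\section{Introduction}
Distributionally robust optimization goes back to Scarf's inventory model
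\cite{Scarf}, and it owes much of its present popularity to tractability results such
as those of \cite{DY}. In the classical moment-based models the worst case is attained
by a distribution with few atoms, which is often unrealistic. De Klerk, Kuhn and
Postek \cite{KKP} therefore let the adversary choose only among sum-of-squares (SOS)
densities of degree at most $2r$. Building on a hierarchy of Lasserre \cite{Las}, they
obtain a polynomial-time separation oracle for every fixed $r$
\cite[Theorem~1]{KKP}. With $m$ uncertain parameters their method uses matrices of
order $\binom{m+r}{r}$. They propose a heuristic to avoid these matrices, and they
list scalability among the issues that remain to be resolved.

We ask how much of this cost can be avoided by any algorithm. It suffices to look at
the simplest version of the model. The support is $\bK=[-1,1]^m$, the reference
measure $\mu$ is the uniform probability measure, and there are no side constraints.
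The \emph{worst-case expectation} of a polynomial $f$ is then
\begin{equation}\label{eq:wce}
f^{(r)}_\bK:=\max\Big\{\int_\bK fh\,d\mu\;:\;h\in\Sigma[z]_r,\ \int_\bK h\,d\mu=1\Big\},
\end{equation}
where $\Sigma[z]_r$ is the cone of SOS polynomials of degree at most $2r$.

As $r$ grows, \eqref{eq:wce} tends to $\max_\bK f$. This limit encodes the maximum cut
problem, so NP-hardness for large $r$ is to be expected. An argument of that kind
cannot go beyond NP, because a single point of $\bK$ certifies that the maximum is
large. We show that the finite levels are complete for the class QMA of problems with
efficiently verifiable \emph{quantum} proofs. This class contains NP and is widely
believed to be larger.

Our contributions are the following.
\begin{itemize}
\item[\em (i)] \emph{Variable degree:} If $r$ is given in unary, then estimating
\eqref{eq:wce} to inverse-polynomial accuracy is QMA-complete, already for
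(indefinite) quadratic forms (Theorem~\ref{thm:main}). Unless
$\mathrm{QMA}=\mathrm{NP}$, violated constraints do not always have short classical
certificates (Corollary~\ref{cor:dro}).
\item[\em (ii)] \emph{Optimality of degree two:} For affine costs the same problem
lies in the classical class AM (Proposition~\ref{prop:linear}). Quadratic costs are
thus necessary in (i), unless $\mathrm{QMA}\subseteq\mathrm{AM}$.
\item[\em (iii)] \emph{Fixed degree:} Under the strong exponential time hypothesis and
for each fixed $r\ge3$, computing \eqref{eq:wce} to high accuracy for quartic costs
takes time $m^{r-o(1)}$ (Theorem~\ref{thm:seth}). This is essentially the order of the
matrices in \cite{KKP}.
\end{itemize}

Most work on Lasserre's measure-based hierarchy concerns its rate of convergence,
which is $O(1/r^2)$ on the hypercube \cite{KL,SL}; see \cite{LS} for a survey. We use
the link with zeros of orthogonal polynomials that was exploited in \cite{KL}. On the
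algorithmic side, G\"artner, Magron and Vallentin \cite{GMV} show that the bounds on
the sphere can be approximated in time polynomial in the size of the relaxation and
the bit length of the data. We know of no earlier hardness result beyond NP for this
hierarchy, and of no earlier lower bound of the form (iii).

The closest techniques come from Hamiltonian complexity. We reduce from a problem of
Piddock and Montanaro \cite{PM}, by way of the transverse-field Ising model. The ground
energy of that model is complete only for the subclass StoqMA of QMA \cite{BH}. The
same is true of Schr\"odinger operators, where spins can be encoded in double wells
\cite{ZLLW}, as they will be here. The idea that an antisymmetric subspace restores
QMA-hardness to such sign-free operators is due to Jordan, Gosset and Love \cite{JGL}.
We also adapt clock constructions \cite{KSV}, the projection lemma \cite{KKR} and
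mediator spins \cite{OT,BH}. The main new observation is that \emph{the degree bound
itself selects the antisymmetric subspace}. A polynomial that concentrates one
variable near zero gains only from every second unit of degree. If $r$ is odd, one
unit is left over, and the other variables can use it for free precisely when the
polynomial is odd in them.

Section~\ref{sec:prelim} recalls the eigenvalue form of \eqref{eq:wce}.
Section~\ref{sec:spin} proves that the lowest odd eigenvalue of an Ising model is hard
to estimate, and Section~\ref{sec:sim} expresses this eigenvalue through SOS
densities. Sections~\ref{sec:variable} and~\ref{sec:fixed} treat variable and fixed
degree, respectively, and Section~\ref{sec:concl} concludes.

\section{Lasserre's hierarchy in the Legendre basis}\label{sec:prelim}
Let $e_0,e_1,\ldots$ be the Legendre polynomials, orthonormal for the uniform
probability measure on $[-1,1]$. They satisfy
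\begin{equation}\label{eq:rec}
y\,e_k=b_{k+1}e_{k+1}+b_ke_{k-1},\qquad b_0=0,\quad b_k=\frac{k}{\sqrt{4k^2-1}}\quad(k\ge1),
\end{equation}
so that $1/\sqrt3=b_1>b_2>\cdots>0$. The products
$e_\alpha(z)=\prod_ie_{\alpha_i}(z_i)$ with $|\alpha|:=\sum_i\alpha_i\le r$ form an
orthonormal basis of the polynomials of degree at most $r$. Every SOS density is a
convex combination of normalized squares, and therefore
\[
f^{(r)}_\bK=\lambda_{\max}(M_r(f)),\qquad
M_r(f):=\Big(\int_\bK fe_\alpha e_\beta\,d\mu\Big)_{|\alpha|,|\beta|\le r}.
\]
Lasserre's upper bound on $\min_\bK p$ is
$\underline p^{(r)}_\bK=\lambda_{\min}(M_r(p))=-(-p)^{(r)}_\bK$.

In any number of variables we define two self-adjoint operators on $L^2(\mu)$ by
\[
De_\alpha=|\alpha|\,e_\alpha,\qquad \wD e_\alpha=2\lfloor|\alpha|/2\rfloor\,e_\alpha .
\]
A function is \emph{even} if $\psi(-z)=\psi(z)$ and \emph{odd} if $\psi(-z)=-\psi(z)$.
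Thus $\wD=D$ on even functions and $\wD=D-1$ on odd ones. Both operators have compact
resolvent, so their bounded symmetric perturbations have discrete spectrum.

Functions are identified with multiplication operators. We write $\|f\|_1$ for the sum
of the absolute values of the coefficients of $f$ in the monomial basis. A change of
size $\delta$ in this norm moves every eigenvalue by at most $\delta$, so real
coefficients may always be rounded to rationals. In Sections~\ref{sec:spin}
and~\ref{sec:sim}, the letters $c,C$ and the $O(\cdot)$ notation refer to absolute
positive constants.

We will repeatedly use the following form of the projection lemma of \cite{KKR}.

\begin{lemma}\label{lem:proj}
Let $A_0$ be self-adjoint, let $\mathcal S$ be spanned by finitely many of its
eigenvectors, and let $V$ be bounded and symmetric. Let $\lambda_{\mathcal S}$ be the
smallest eigenvalue of the compression of $A_0+V$ to $\mathcal S$. If
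$A_0\succeq\lambda_{\mathcal S}+\|V\|+\Delta$ on $\mathcal S^\perp$ for some
$\Delta>0$, then
\[
\lambda_{\mathcal S}-\|V\|^2/\Delta\le\lambda_{\min}(A_0+V)\le\lambda_{\mathcal S}.
\]
\end{lemma}
\begin{proof}
The upper bound is clear. At a unit vector $u+w$ with $u\in\mathcal S$ and
$w\perp\mathcal S$, the quadratic form of $A_0+V-\lambda_{\mathcal S}$ is at least
$-2\|V\|\|w\|+\Delta\|w\|^2\ge-\|V\|^2/\Delta$.
\end{proof}

\section{Odd eigenvalues of spin operators}\label{sec:spin}
In this section operators act on real functions of $s\in\{\pm1\}^n$. The coordinates
of $s$ are called spins, and $(X_i\psi)(s)$ is the value of $\psi$ at $s$ with the
$i$-th spin flipped. A \emph{spin operator of degree $k$} has the form
\[
A=-\sum_{i=1}^n\gamma_iX_i+U(s),
\]
where all $\gamma_i\ge1$ and $U$ is an even multilinear polynomial of degree at most
$k$. Its \emph{size} is $\sum_i\gamma_i+\|U\|_1$, which bounds both $n$ and $\|A\|$.
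The operator preserves the odd functions, and $\lodd(A)$ denotes its smallest
eigenvalue on them. Spin operators of degree two are transverse-field Ising models.

Our starting point is the following result. It is the case of the interaction $XX+ZZ$
in \cite[Theorem~2]{PM}.

\begin{theorem}[Piddock and Montanaro]\label{thm:PM}
Consider $H=\sum_{a<a'}w_{aa'}(X_aX_{a'}+s_as_{a'})$ on $n_0$ spins, with nonnegative
weights bounded by a polynomial in $n_0$. Given two thresholds with an
inverse-polynomial gap, it is QMA-complete to decide whether $\lambda_{\min}(H)$ is at
most the lower threshold (yes) or at least the upper one (no).
\end{theorem}

Multiply the weights by a large polynomial, round them to integers, and repeat each
term according to its weight. We may then assume that
\begin{equation}\label{eq:H}
H=\sum_{j=1}^J\big(X_{a_j}X_{a_j'}+s_{a_j}s_{a_j'}\big),\qquad
\text{yes: }\lambda_{\min}(H)\le\tau-1,\qquad\text{no: }\lambda_{\min}(H)\ge\tau+1,
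\end{equation}
where $J\ge1$, $a_j\ne a_j'$, and $\tau$ is an integer with $|\tau|\le2J$.

The terms $X_aX_{a'}$ have a positive sign, whereas the flips in a spin operator have
a negative sign. On odd functions, however, flipping two spins is the negative of
flipping all the others. The next lemma carries out this long flip one spin at a time.

\begin{lemma}\label{lem:ten}
From \eqref{eq:H} one can compute in polynomial time a spin operator $A$ of degree
$10$ and polynomial size, and an inverse-polynomial $\eta\in(0,1)$, such that
$\lodd(A)\le-\eta$ in the yes case and $\lodd(A)\ge\eta$ in the no case.
\end{lemma}
\begin{proof}
We use $n_0+3J$ \emph{blocks} of four spins each. They are listed in the order
\[
1,\ldots,n_0,\ u_1,v_1,w_1,\ \ldots,\ u_J,v_J,w_J .
\]
A block is \emph{closed} if it reads $\pm({+}{+}{+}{+})$, \emph{open} if it reads
$\pm({-}{-}{+}{+})$, and \emph{in transit} if it reads $\pm({-}{+}{+}{+})$ or
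$\pm({-}{-}{-}{+})$. To open a block is to flip its first and then its second spin.
To close it is to flip its third and then its fourth spin. Let
$\mathcal C\cong\{\pm1\}^{n_0+3J}$ be the set of configurations with all blocks closed.

\emph{Step 1: Paths.} Fix $j$. Let $c_1,\ldots,c_k$ be the blocks other than
$a_j,a_j',u_j,v_j,w_j$, in the order above, and put $c_{k+1}=v_j$. Starting at
$s\in\mathcal C$, do the following:
\begin{enumerate}
\item open $u_j$, $w_j$ and $c_1$, in this order;
\item for $i=1,\ldots,k$, open $c_{i+1}$ and then close $c_i$;
\item close $u_j$, $w_j$ and $v_j$, in this order.
\end{enumerate}
This is a path of length $L=4(n_0+3J-2)$ in the hypercube graph. It ends at the
configuration $g_js\in\mathcal C$ in which all blocks except $a_j,a_j'$ have been
flipped. Let $\Omega$ be the set of vertices of all these paths, for all $s$ and $j$.
The path from $-s$ is the negative of the path from $s$, so $\Omega=-\Omega$.

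We claim that the paths are internally disjoint, and that the subgraph induced on
$\Omega$ has no other edges. At an even time $0<t<L$ no block is in transit. The sets
of open blocks at these times are
\[
\{u_j\},\ \{u_j,w_j\},\ \{u_j,w_j,c_1\},\ \{u_j,w_j,c_1,c_2\},\ \{u_j,w_j,c_2\},\ \ldots,\
\{u_j,w_j,v_j\},\ \{w_j,v_j\},\ \{v_j\}.
\]
They are nonempty and distinct. Each of them also determines $j$. This is clear for
those of size at most two. The others contain $\{u_j,w_j\}$, and they contain no
$\{u_{j'},w_{j'}\}$ with $j'\ne j$, because $v_{j'}$ lies between these two blocks in
the list. An inner configuration at even time therefore determines $j$ and $t$, and
hence $s$.

The number of minus signs has the parity of $t$. So every edge within $\Omega$ joins
an odd-time configuration to an even-time one. An odd-time configuration has exactly
one block in transit, and exactly two single flips make that block open or closed. Its
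only neighbors in $\Omega$ are thus its predecessor and its successor. At least one of
them is an inner vertex, which identifies the path. This proves the claim. In
particular, inner vertices have degree $2$ and vertices of $\mathcal C$ have degree
$2J$.

\emph{Step 2: A quadratic form on $\Omega$.} Write $s_a$ for the first spin of block
$a$, and put $\kappa(s)=\frac2L(\sum_js_{a_j}s_{a_j'}-J-\tau)$. For an odd function
$\psi$ on $\Omega$ let
\[
Q(\psi)=\mathcal E(\psi)+\sum_{s\in\mathcal C}\kappa(s)\psi(s)^2,\qquad
\mathcal E(\psi)=\sum_{\text{edges }\{s,s'\}\subset\Omega}(\psi(s)-\psi(s'))^2 .
\]
Let $\phi$ be the restriction of $\psi$ to $\mathcal C$, and let $\bar\psi$ interpolate
$\phi$ linearly along each path. Then $\bar\psi$ is odd, and
$\mathcal E(\psi)=\mathcal E(\bar\psi)+\mathcal E(\psi-\bar\psi)$. Regard $\phi$ as a
function of one spin per block. Since it is odd,
$\phi(g_js)=-(X_{a_j}X_{a_j'}\phi)(s)$, and so
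\[
\mathcal E(\bar\psi)=\frac1L\sum_{j}\sum_{s\in\mathcal C}(\phi(s)-\phi(g_js))^2
=\frac2L\sum_j\ip{\phi}{(1+X_{a_j}X_{a_j'})\phi}.
\]
Consequently
\begin{equation}\label{eq:Q}
Q(\psi)=\tfrac2L\ip{\phi}{(H-\tau)\phi}+\mathcal E(\psi-\bar\psi).
\end{equation}
The smallest eigenvalue of $H$ on the odd functions on $\mathcal C$ is
$\lambda_{\min}(H)$. Indeed, $H$ has a lowest eigenvector that is even or odd, and an
even one can be multiplied by $s_{u_1}$.

Each vertex of $\mathcal C$ is an end of $2J$ paths, so
$\|\bar\psi\|^2\le2JL\|\phi\|^2$. Since $\psi-\bar\psi$ vanishes on $\mathcal C$, the
Cauchy--Schwarz inequality along each path gives
$\|\psi-\bar\psi\|^2\le L^2\mathcal E(\psi-\bar\psi)$. Put $\eta=1/(4JL^2)$. In the yes
case, \eqref{eq:Q} yields a nonzero odd $\psi=\bar\psi$ with
$Q(\psi)\le-4\eta\|\psi\|^2$. In the no case, every odd $\psi$ satisfies
\[
Q(\psi)\ge4\eta\big(\|\bar\psi\|^2+\|\psi-\bar\psi\|^2\big)\ge2\eta\|\psi\|^2 .
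\]

\emph{Step 3: The polynomial.} For consecutive spins $i,i+1$ of a block let
$\zeta_i=(1-s_is_{i+1})/2$. Put $\zeta=\sum_i\zeta_i$ and $W(s)=\{i:\zeta_i=1\}$. Two
configurations have the same set $W(s)$ exactly when they differ by flips of whole
blocks. Hence $\Omega=\{s:W(s)\in\mathcal W\}$ for an explicit family $\mathcal W$ of
at most $JL$ sets, and $\mathcal C=\{s:W(s)=\emptyset\}$. At most four blocks are ever
open or in transit, and each contributes one element to $W(s)$. So all sets in
$\mathcal W$ have at most four elements. For $W\in\mathcal W$ define
\[
\delta_W=\prod_{i\in W}\zeta_i\prod_{l=|W|+1}^4\frac{l-\zeta}{l-|W|}.
\]
This is an even polynomial of degree at most $8$ in $s$. Where $\zeta\le4$, it is the
indicator of $W(s)=W$. With $B=\sum_{W\in\mathcal W}\|\delta_W\|_1$, set
\[
U_0=(2J+\kappa)\,\delta_\emptyset+2\sum_{W\in\mathcal W\setminus\{\emptyset\}}\delta_W,
\qquad
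U_1=1-\sum_{W\in\mathcal W}\delta_W+B\binom{\zeta}{5}.
\]
After reduction by $s_i^2=1$, both are even multilinear polynomials of degree at most
$10$ with polynomially bounded coefficients. The function $U_1$ vanishes on $\Omega$
and is at least $1$ elsewhere. By Step~1, the compression of $-\sum_iX_i+U_0$ to the
functions supported on $\Omega$ has quadratic form $Q$. Now apply
Lemma~\ref{lem:proj} on the odd functions with $A_0=\Gamma U_1$. For a large enough
polynomially bounded $\Gamma$, the operator $A=-\sum_iX_i+U_0+\Gamma U_1$ has the
required properties.
\end{proof}

Next we lower the degree. The auxiliary spins must respect the symmetry
$s\mapsto-s$, so they may not be fixed by linear terms.

\begin{lemma}\label{lem:two}
Let $k\in\{4,6,8,10\}$ and $\epsilon\in(0,1)$. From a spin operator $A$ of degree $k$
and size $S$ one can compute a spin operator $A'$ of degree $k-2$ with
$|\lodd(A')-\lodd(A)|\le\epsilon$. The size of $A'$ is polynomial in $S/\epsilon$, and
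the running time is polynomial in $S/\epsilon$ and the input length.
\end{lemma}
\begin{proof}
Let $\Gamma$ be large. For each term $c_I\prod_{i\in I}s_i$ of $U$ with
$I=\{i_1,\ldots,i_k\}$, add a spin $s_I$ with flip operator $X_I$, and consider
\[
G_I=-\Gamma X_I+\Gamma\theta_I\,\ell_I(s)\,s_I,\qquad
\ell_I(s)=\pm s_{i_1}+s_{i_2}+\cdots+s_{i_k}.
\]
Here $s$ denotes the old spins. For fixed $s$, this is a $2\times2$ matrix with
eigenvalues $\pm\Gamma(1+\theta_I^2\ell_I^2)^{1/2}$. For small $\theta_I>0$, the lower
eigenvalue is
\[
g_I(s)=-\Gamma\sum_{l=0}^{k/2}\binom{1/2}{l}\theta_I^{2l}\ell_I^{2l}+O(\Gamma\theta_I^{k+2})
=\mp\Gamma\theta_I^k\,k!\binom{1/2}{k/2}\prod_{i\in I}s_i+u_I(s)+O(\Gamma\theta_I^{k+2}),
\]
where $u_I$ is an explicit even multilinear polynomial of degree at most $k-2$. The
binomial coefficient is nonzero. We can therefore choose the sign in $\ell_I$ and
$\theta_I=O((S/\Gamma)^{1/k})$ so that the product has coefficient $c_I$. The
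remainder is then $O(|c_I|\theta_I^2)$.

Let $A'$ arise from $A$ by replacing each term $c_I\prod_{i\in I}s_i$ with $G_I-u_I$.
It is a spin operator of degree $k-2$, and
\[
A'=A_0+A+E,\qquad A_0=\sum_I(G_I-g_I),\qquad \|E\|=O\big(S(S/\Gamma)^{2/k}\big).
\]
All three summands preserve parity. The kernel of $A_0$ consists of the functions
$\psi(s)\prod_I\chi_I(s,s_I)$, where $\chi_I(s,\cdot)$ is the positive unit eigenvector
for $g_I(s)$. On the complement of the kernel, $A_0\succeq2\Gamma$.

Since $\chi_I(-s,-s_I)=\chi_I(s,s_I)$, the isometry $\psi\mapsto\psi\prod_I\chi_I$
preserves parity. Since $\chi_I=2^{-1/2}+O(\theta_I)$, it differs by
$O(\sum_I\theta_I)$ in norm from the isometry $\psi\mapsto\psi\prod_I2^{-1/2}$. The
compression of $A+E$ to the kernel is therefore within $\|E\|+O(S\sum_I\theta_I)$ of
the original operator $A$. There are at most $S^k$ sets $I$. Lemma~\ref{lem:proj},
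applied on the odd functions, gives
\[
|\lodd(A')-\lodd(A)|=O\big(S^{k+1}(S/\Gamma)^{1/k}+S^2/\Gamma\big).
\]
A value of $\Gamma$ polynomial in $S/\epsilon$ makes this at most $\epsilon/2$, which
leaves room for rounding.
\end{proof}

\section{Simulating spin operators with polynomial densities}\label{sec:sim}
\subsection{A spin as a continuous variable}
A concave quadratic pushes a variable $y\in[-1,1]$ towards the two endpoints, which
will represent the values of a spin. For $\Lambda\ge0$ consider the univariate
operator
\[
T_\Lambda=D+\Lambda(1-y^2).
\]
Let $E_+$ and $E_-$ be its smallest eigenvalues on even and on odd functions, with
unit eigenvectors $\phi_+$ and $\phi_-$. Put $\sigma(\Lambda)=E_--E_+$, and choose the
signs so that $\omega:=\ip{\phi_-}{y\phi_+}\ge0$.

\begin{lemma}\label{lem:well}
\begin{itemize}
\item[(a)] The function $\sigma$ is $1$-Lipschitz, $\sigma(0)=1$, and
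$\sigma(\Lambda)\le C\Lambda^{-1/4}$ for $\Lambda\ge1$.
\item[(b)] If $0\le\sigma(\Lambda)\le\frac12$, then $T_\Lambda\succeq E_++1$ on
$\{\phi_+,\phi_-\}^\perp$, and $\omega\ge c_0$ for an absolute constant $c_0\in(0,1)$.
\end{itemize}
\end{lemma}
\begin{proof}
We begin with two inequalities. For $\Lambda\ge\frac12$, the vector $\phi_+$ maximizes
the quadratic form of $y^2-D/\Lambda$ over even unit vectors. Hence
\begin{equation}\label{eq:second}
\|y\phi_+\|^2\ge\max_{\psi\text{ even},\,\|\psi\|=1}\ip{\psi}{(y^2-2D)\psi}=:\tfrac13+c_0^2 .
\end{equation}
Here $c_0>0$, because $e_0$ gives the value $\frac13$ and is not an eigenvector of
$y^2-2D$.

By \eqref{eq:rec}, $y=Y_++Y_-$, where $Y_+e_k=b_{k+1}e_{k+1}$ and $Y_-e_k=b_ke_{k-1}$.
Thus $(T_\Lambda-E_+)y\phi_+=(Dy-yD)\phi_+=(Y_+-Y_-)\phi_+$. As $b_k$ decreases for
$k\ge1$, we get
\begin{equation}\label{eq:comm}
\ip{y\phi_+}{(T_\Lambda-E_+)y\phi_+}=\sum_{k\ge0}(b_{k+1}^2-b_k^2)\ip{\phi_+}{e_k}^2
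\le\tfrac13\ip{\phi_+}{1}^2 .
\end{equation}

(a) Clearly $\sigma(0)=1$. Since $0\le1-y^2\le1$, both $E_+$ and $E_-$ are
nondecreasing and $1$-Lipschitz in $\Lambda$, so their difference is $1$-Lipschitz.
Let $\Lambda\ge1$. The function $y\phi_+$ is odd, so \eqref{eq:second} and
\eqref{eq:comm} imply $\sigma(\Lambda)\le\ip{\phi_+}{1}^2$. The test function $y^k$
with an even $k$ close to $\sqrt\Lambda$ gives
$E_+\le k+2\Lambda/(2k+3)=O(\sqrt\Lambda)$. Therefore
$\ip{\phi_+}{(1-y^2)\phi_+}=O(\Lambda^{-1/2})$. The set where
$1-y^2\le\Lambda^{-1/4}$ has measure at most $\Lambda^{-1/4}$, and the integral of
$\phi_+^2$ over its complement is $O(\Lambda^{-1/4})$. The Cauchy--Schwarz inequality
on each of the two sets gives $\ip{\phi_+}{1}^2=O(\Lambda^{-1/4})$.

(b) Let $\psi=\sum_k\psi_ke_k$ be a unit vector in the domain of $D$ with
$\psi_0=\psi_1=0$, and put $\psi'=\sum_k|\psi_{k+1}|e_k$. Then $\|\psi'\|=1$ and
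$\ip{\psi'}{D\psi'}=\ip{\psi}{D\psi}-1$. Moreover $(y\psi)_0=0$, and for $k\ge0$
\[
(y\psi')_k=b_k|\psi_k|+b_{k+1}|\psi_{k+2}|\ge b_{k+1}|\psi_k|+b_{k+2}|\psi_{k+2}|\ge|(y\psi)_{k+1}| .
\]
So $\|y\psi'\|\ge\|y\psi\|$. Since $\sigma(\Lambda)\ge0$, it follows that
$\ip{\psi}{T_\Lambda\psi}\ge\ip{\psi'}{T_\Lambda\psi'}+1\ge E_++1$. Within each parity
class, $\psi_0=\psi_1=0$ is a single linear condition. By the min-max principle, the
second eigenvalue in each class is at least $E_++1$. This is the first assertion.

It follows that the left side of \eqref{eq:comm} is at least
$\|y\phi_+\|^2-\omega^2$, while the right side is at most $\frac13$. By (a),
$\sigma(\Lambda)\le\frac12$ forces $\Lambda\ge\frac12$. Now \eqref{eq:second} gives
$\omega^2\ge c_0^2$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $A$ be a spin operator of degree two and size $S$ on $n$ spins, and let
$\epsilon\in(0,1)$. One can compute $\rho>0$ and an even quadratic polynomial
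$V(y_1,\ldots,y_n)$ with
\[
\big|\lambda_{\min}(\wD+V)+1-\rho\,\lodd(A)\big|\le\rho\epsilon .
\]
Both $1/\rho$ and $\|V\|_1$ are polynomial in $S/\epsilon$, and the running time is
polynomial in $S/\epsilon$ and the input length.
\end{lemma}
\begin{proof}
Let $\rho=c\epsilon/S^2$ with $c$ small. By Lemma~\ref{lem:well}(a) there are
$\Lambda_i=O(\rho^{-4})$ with $\sigma(\Lambda_i)=2\rho\gamma_i\in[2\rho,\frac14]$. Let
$E_\pm^i$, $\phi_\pm^i$ and $\omega_i$ be the associated data. Define $V=V_0+V_1$ by
\[
V_0=\sum_i\Big(\Lambda_i(1-y_i^2)-\frac{E^i_++E^i_-}{2}\Big),\qquad
V_1=\rho\,U\Big(\frac{y_1}{\omega_1},\ldots,\frac{y_n}{\omega_n}\Big).
\]
Then $\|V_1\|_1\le\rho S/c_0^2$. Let $\mathcal S$ be the space with the orthonormal
basis
\[
\prod_i\frac{\phi^i_+(y_i)+s_i\phi^i_-(y_i)}{\sqrt2},\qquad s\in\{\pm1\}^n .
\]
In this basis the reflection $y\mapsto-y$ acts as $s\mapsto-s$. The operator
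$A_0=D+V_0$ preserves $\mathcal S$ and acts on it as $-\rho\sum_i\gamma_iX_i$. On the
$i$-th factor, $y_i$ compresses to $\omega_is_i$. Since $U$ is multilinear, the
compression of $D+V$ to $\mathcal S$ is exactly $\rho A$.

By Lemma~\ref{lem:well}(b), $A_0\succeq1-\rho S$ on $\mathcal S^\perp$. By
Lemma~\ref{lem:proj}, the smallest odd eigenvalue of $D+V$ is therefore
$\rho\lodd(A)+O(\rho^2S^2)$. All even eigenvalues are at least $-O(\rho S)$. Passing
from $D$ to $\wD$ lowers the odd eigenvalues by one and leaves the even ones
unchanged. For small $c$ we thus obtain
\[
\lambda_{\min}(\wD+V)=-1+\rho\lodd(A)+O(\rho^2S^2),
\]
with an error of at most $\rho\epsilon/2$.

It remains to compute the data. By Lemma~\ref{lem:proj}, compressing $T_\Lambda$ to the
polynomials of degree at most $k>2\Lambda$ changes $E_\pm$ by at most
$\Lambda^2/(k-2\Lambda)$. So $E_\pm$ can be found to accuracy $\delta$ in time
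polynomial in $\Lambda$ and $1/\delta$. As $\sigma$ is Lipschitz, a grid search finds
a rational $\Lambda_i$ with $|\sigma(\Lambda_i)-2\rho\gamma_i|\le\delta$. For
$\delta\le\rho$, using this value amounts to running the argument above with
$\gamma_i$ changed by at most $\delta/(2\rho)$. By Lemma~\ref{lem:well}(b), the
spectral gap in each parity class is at least $\frac12$. The truncated eigenvectors
therefore give $\omega_i\ge c_0$ to accuracy $O(\sqrt\delta)$. A value of $1/\delta$
polynomial in $S/\epsilon$ keeps the total additional error below $\rho\epsilon/2$.
\end{proof}

\subsection{The effect of an odd degree bound}
The operator $\wD$ is not a multiplication operator. We now show that the degree bound
in \eqref{eq:wce} produces it, at the price of one more variable $z_0$. Let $\beta_k$
be the minimum of $\ip{q}{z_0^2q}$ over univariate polynomials $q(z_0)$ of unit norm
and degree at most $k$.

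\begin{lemma}\label{lem:budget}
Let $V(y)$ be a polynomial with $|V|\le B$ on $[-1,1]^n$, where $B\ge1$. Let $r\ge CB$
be odd, and define on $\bK=[-1,1]^{n+1}$
\[
p(z_0,y)=\frac{2r^3}{\pi^2}\,(z_0^2-\beta_r)+V(y).
\]
Then $\big|\underline p^{(r)}_\bK-\lambda_{\min}(\wD+V)\big|=O(B^2/\sqrt r)$, uniformly
in $n$.
\end{lemma}
\begin{proof}
\emph{Step 1: The univariate problem.} Let $l\in\{k+1,k+2\}$, and let $\xi$ be a
positive zero of $e_l$. Then $e_l(z_0)/(z_0^2-\xi^2)$ is an eigenvector of
$M_k(z_0^2)$ with eigenvalue $\xi^2$. This accounts for all $k+1$ eigenvalues.

The function $u(\theta)=\sqrt{\cos\theta}\,e_l(\sin\theta)$ has the parity of $l$ and
satisfies
\[
u''+\Big(\big(l+\tfrac12\big)^2+\frac1{4\cos^2\theta}\Big)u=0;
\]
see \cite[\S4.24]{Sz}. For $|\theta|\le\pi/3$ the coefficient lies between
$(l+\frac12)^2$ and $(l+\frac12)^2+1$. Sturm comparison now locates the small zeros of
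$e_l$ up to $O(l^{-3})$. For even $l$, the first two positive zeros are $\pi/(2l+1)$
and $3\pi/(2l+1)$. For odd $l$, the first is $2\pi/(2l+1)$. For large $k$, therefore,
$\beta_k$ depends only on the even number $l\in\{k+1,k+2\}$, and
\[
\beta_k=\frac{\pi^2}{(2l+1)^2}+O(k^{-4}).
\]
All other eigenvalues of $M_k(z_0^2)$ are at least $\beta_k+c/k^2$.

Put $p_0=\frac{2r^3}{\pi^2}(z_0^2-\beta_r)$. For $0\le j\le r$ let
$F(j)=\frac{2r^3}{\pi^2}(\beta_{r-j}-\beta_r)$ and
$\tilde\jmath=2\lfloor j/2\rfloor$. Because $r$ is odd, the even number attached to
$k=r-j$ is $l=r+1-\tilde\jmath$. Hence $F(0)=F(1)=0$, and
\[
F(j)=2r^3\big((2r+3-2\tilde\jmath)^{-2}-(2r+3)^{-2}\big)+O(1/r)\qquad(2\le j\le r/2).
\]
Also, $F$ is nondecreasing and $F(\lfloor r/2\rfloor)=\frac32r+O(1)\ge r$. Together
these facts give
\begin{equation}\label{eq:F}
F(j)\ge(1-O(1/r))\,\tilde\jmath\quad(j\le r),\qquad
F(j)\le\tilde\jmath+O(\tilde\jmath^{\,2}/r)\quad(j\le r/2).
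\end{equation}
Let $\chi_j$ be a unit polynomial that attains $\beta_{r-j}$, with
$\ip{\chi_j}{\chi_0}\ge0$. By the eigenvalue gap, every $u(z_0)$ of degree at most $r$
satisfies
\begin{equation}\label{eq:gap}
\ip{u}{p_0u}\ge cr\,\big\|u-\ip{u}{\chi_0}\chi_0\big\|^2 .
\end{equation}

\emph{Step 2: The lower bound.} Write $\lambda=\lambda_{\min}(\wD+V)\in[-B,B]$. Let
$q=\sum_\alpha q_\alpha(z_0)e_\alpha(y)$ be a unit polynomial that attains
$\underline p^{(r)}_\bK$, so that $\deg q_\alpha\le r-|\alpha|$. The test polynomial
$\chi_0(z_0)$ shows that $\underline p^{(r)}_\bK\le B$, and so $\ip{q}{p_0q}\le2B$. Put
\[
\psi=\sum_\alpha\ip{q_\alpha}{\chi_0}\,e_\alpha,\qquad w=q-\chi_0(z_0)\psi(y).
\]
Summing \eqref{eq:gap} over $\alpha$ gives $1-\|\psi\|^2=\|w\|^2=O(B/r)$. By
\eqref{eq:F},
\[
\ip{q}{p_0q}\ge\sum_\alpha F(|\alpha|)\|q_\alpha\|^2\ge(1-O(1/r))\ip{\psi}{\wD\psi}.
\]
Thus $\ip{q}{p_0q}\ge\ip{\psi}{\wD\psi}-O(B/r)$. Moreover
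$\ip{q}{Vq}\ge\ip{\psi}{V\psi}-2B\|w\|$. Adding the two inequalities, we get
\[
\underline p^{(r)}_\bK\ge\lambda\|\psi\|^2-O(B/r)-2B\|w\|\ge\lambda-O(B^2/\sqrt r).
\]

\emph{Step 3: The upper bound.} Now let $\psi=\sum_\alpha\psi_\alpha e_\alpha$ be a
unit eigenvector of $\wD+V$ for $\lambda$. Then $\|\wD\psi\|\le2B$. The polynomial
\[
q=\sum_{|\alpha|\le r/2}\psi_\alpha\,\chi_{|\alpha|}(z_0)\,e_\alpha(y)
\]
has degree at most $r$. For $j\le r/2$, \eqref{eq:gap} and \eqref{eq:F} give
$\|\chi_j-\chi_0\|^2\le2F(j)/(cr)=O(\tilde\jmath/r)$. For $j>r/2$ we have
$1=O(\tilde\jmath/r)$. Hence both $\|q-\chi_0\psi\|^2$ and $1-\|q\|^2$ are
$O(\ip{\psi}{\wD\psi}/r)=O(B/r)$. Using \eqref{eq:F} once more,
\[
\ip{q}{pq}\le\ip{\psi}{\wD\psi}+O(\|\wD\psi\|^2/r)+\ip{\psi}{V\psi}+2B\|q-\chi_0\psi\|
\le\lambda+O(B^2/\sqrt r).
\]
Division by $\|q\|^2=1-O(B/r)$ completes the proof.
\end{proof}

\section{Distributionally robust constraints with densities of variable degree}
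\label{sec:variable}
All complexity classes below are classes of promise problems. A problem is in QMA if a
polynomial-time quantum verifier accepts some quantum state with high probability on
yes instances, and accepts every state with low probability on no instances. An
inverse-polynomial gap between the two probabilities suffices \cite{KSV}.

For fixed $d$, the problem $\mathrm{WCE}_d$ has the following input: a rational
polynomial $f$ of degree at most $d$ with $\|f\|_1\le1$, a rational number $a$, and
positive integers $m,r,N$ in unary. The task is to distinguish between
\[
\text{yes: } f^{(r)}_\bK\ge a+1/N\qquad\text{and}\qquad\text{no: } f^{(r)}_\bK\le a .
\]

\begin{theorem}\label{thm:main}
For every fixed $d\ge2$, the problem $\mathrm{WCE}_d$ is QMA-complete under
polynomial-time many-one reductions. It remains so when $f$ is a quadratic form.
\end{theorem}
\begin{proof}
\emph{Membership.} Write $f=\sum_\beta f_\beta z^\beta$. The witness has $m$ registers
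of $\lceil\log_2(r+1)\rceil$ qubits, whose basis states are indexed by exponent
vectors $\alpha$. The verifier measures whether $|\alpha|\le r$, and rejects if not.
It then draws $\beta$ with probability $|f_\beta|$; with the remaining probability it
decides by a fair coin. In register $i$ it measures the univariate matrix
$M_r(z_i^{\beta_i})$, which has norm at most one. If $\xi$ is the product of the
outcomes, it accepts with probability $(1+\operatorname{sign}(f_\beta)\xi)/2$.

The compression of $\bigotimes_iM_r(z_i^{\beta_i})$ to $|\alpha|\le r$ is
$M_r(z^\beta)$. The acceptance operator is therefore $(1+M_r(f))/2$ on that subspace
and zero on its complement. So the largest acceptance probability is
$(1+f^{(r)}_\bK)/2$. The measured matrices are explicit and have order $r+1$. Hence
circuits of polynomial size implement the test with error at most $1/(8N)$.

\emph{Hardness.} Start from an instance \eqref{eq:H}. Apply Lemma~\ref{lem:ten}, and
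then apply Lemma~\ref{lem:two} four times with $\epsilon=\eta/8$. This gives a spin
operator $A$ of degree two and polynomial size, with $\lodd(A)\le-\eta/2$ in the yes
case and $\lodd(A)\ge\eta/2$ in the no case. Lemma~\ref{lem:cont} with
$\epsilon=\eta/4$ provides $\rho$ and $V$. In Lemma~\ref{lem:budget} take
$B=1+\|V\|_1$, and a polynomially bounded odd $r$ for which the error is at most
$\rho\eta/8$. The number $\beta_r$ is an eigenvalue of an explicit matrix of order
$r+1$. So we can round the coefficients of $p$ in polynomial time, with total error at
most $\rho\eta/16$. Then
\[
\underline p^{(r)}_\bK\le-1-\rho\eta/16\ \text{ in the yes case},\qquad
\underline p^{(r)}_\bK\ge-1\ \text{ in the no case}.
\]
The polynomial $p$ is even and quadratic. Hence $p=p(0)-\Gamma f$, where $f$ is a
quadratic form with $\|f\|_1=1$ and $\Gamma>0$ is polynomially bounded. Since
$f^{(r)}_\bK=(p(0)-\underline p^{(r)}_\bK)/\Gamma$, the choices $a=(p(0)+1)/\Gamma$ and
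$N=\lceil16\Gamma/(\rho\eta)\rceil$ complete the reduction.
\end{proof}

The same decision problem with $\max_\bK f$ in place of $f^{(r)}_\bK$ is in NP, since
a point of a sufficiently fine grid serves as a certificate. For the constraints
studied in \cite{KKP}, Theorem~\ref{thm:main} has the following consequences.

\begin{corollary}\label{cor:dro}
Consider the constraints $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[g(z)-x]\le0$
on a scalar decision $x$. Here $g$ is quadratic with $\|g\|_1\le9$, and $\mathcal P$
consists of the distributions on $[0,1]^m$ with Lebesgue density in $\Sigma[z]_r$.
Let ``polynomial'' refer to $m$, $r$, $N$ and the input length.
\begin{itemize}
\item[(a)] Unless $\mathrm{QMA}=\mathrm{P}$, no polynomial-time algorithm
distinguishes feasible decisions from those that violate the constraint by at least
$1/N$.
\item[(b)] Unless $\mathrm{QMA}=\mathrm{NP}$, there is no system of polynomial-size
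classical certificates of infeasibility, checkable in polynomial time, that covers all
violations by at least $1/N$.
\end{itemize}
\end{corollary}
\begin{proof}
Given an instance of $\mathrm{WCE}_2$, put $g(z)=f(2z_1-1,\ldots,2z_m-1)$ and $x=a$.
The affine substitution preserves degrees and sums of squares, so the feasible set is
$[f^{(r)}_\bK,\infty)$. An algorithm as in (a) would place $\mathrm{WCE}_2$ in P, and
certificates as in (b) would place it in NP.
\end{proof}

These constraints satisfy the hypotheses of \cite[Theorem~1]{KKP}. By (a), the
separation oracle given there cannot be made polynomial in $r$ unless
$\mathrm{QMA}=\mathrm{P}$. Part (b) concerns the worst-case densities themselves. Take
any format for densities in $\Sigma[z]_r$ whose validity can be checked, and whose
moments up to order two can be evaluated, in polynomial time. Unless
$\mathrm{QMA}=\mathrm{NP}$, nearly worst-case densities do not always have
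polynomial-size descriptions in that format, however long one searches for them.

The degree of the cost in Theorem~\ref{thm:main} is unlikely to be improvable. The
following proof is the trace argument of \cite{BDOT}.

\begin{proposition}\label{prop:linear}
The problem $\mathrm{WCE}_1$ is in the Arthur--Merlin class AM.
\end{proposition}
\begin{proof}
After reflecting coordinates and shifting $f$ and $a$, we may assume that
$f=1+\sum_if_iz_i$ with $f_i\ge0$ and $\sum_if_i\le1$. Then $M=M_r(f)$ is positive
semidefinite, and its largest eigenvalue $\lambda$ lies in $[1,2]$. We may thus assume
$a\in[1,2]$. By \eqref{eq:rec}, $M$ is entrywise nonnegative, with at most $2m+1$
nonzero entries per row. Rounding them to a common polynomial denominator changes the
eigenvalues by at most $1/(4N)$.

For even $k$ we have $\lambda^k\le\operatorname{tr}M^k\le(r+1)^m\lambda^k$. Hence for
some $k=O(Nm\log(r+1))$, the traces in the yes and no cases are separated by known
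thresholds whose ratio is at least two. Up to a known factor, the trace counts closed
walks in a multigraph whose edges can be recognized in polynomial time. The set lower
bound protocol of Goldwasser and Sipser \cite{GS} distinguishes such counts in AM.
\end{proof}

\section{Densities of fixed degree}\label{sec:fixed}
For fixed $r$, dense linear algebra computes \eqref{eq:wce} to $b$ bits in time about
$m^{3r}b^{O(1)}$, once the matrix has been formed. We show that the exponent cannot
drop below $r$. The strong exponential time hypothesis (SETH) \cite{IP} asserts that
for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be
decided in time $O(2^{(1-\delta)n})$. As is usual in reductions from it, see, {\em e.g.},
\cite{PW}, we split the variables into groups.

\begin{theorem}\label{thm:seth}
Assume SETH, and fix an integer $r\ge3$ and a number $\delta>0$. No algorithm computes
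$f^{(r)}_\bK$ to within $2^{-b}$ in time $m^{r-\delta}b^{O(1)}$ for all $b$ and all
multilinear $f$ of degree at most four that are given as lists of at most $m^2$ terms
with $b$-bit coefficients.
\end{theorem}
\begin{proof}
Constants in this proof may depend on $r$. Take a $k$-CNF formula with $r\ell$
variables and $J\ge1$ distinct clauses, so that $J$ is polynomial in $\ell$ for fixed
$k$. Split the variables into $r$ groups of size $\ell$.

\emph{Step 1: A circuit.} The circuit has $r$ tracks. Track $i$ carries a label
$(\sigma,\varphi)$, which consists of an assignment $\sigma$ to group $i$ and a flag
$\varphi\in\{0,1\}$. Each track begins at a source gate, which allows every label with
flag $0$. It ends at a sink gate, which allows every label.

In between, for each clause in turn and for $i=1,\ldots,r$, we place a gate on tracks
$i$ and $i+1$, where track $r+1$ means track $1$. The gate takes labels
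$(\sigma,\varphi)$ and $(\sigma',0)$. Let $\varphi'=1$ if $\varphi=1$ or $\sigma$
satisfies the clause, and $\varphi'=0$ otherwise. For $i<r$ the outputs are
$(\sigma,0)$ and $(\sigma',\varphi')$. For $i=r$ the inputs are allowed only if
$\varphi'=1$, and the outputs are $(\sigma,0)$ and $(\sigma',0)$.

A \emph{wire} is a segment of a track between consecutive gates. There are
$T=r(J+2)$ gates and $r(2J+1)$ wires, and they form a connected graph. A labeling of
the wires that is allowed at every gate exists if and only if the formula is
satisfiable.

\emph{Step 2: The polynomial.} Introduce one variable for each pair of a wire and a
label, and one more variable $z_0$. Thus $m=1+r(2J+1)2^{\ell+1}$. For a gate $g$, let
$V_g$ be the sum, over the allowed labelings of its wires, of the product of the
corresponding variables. For $t\in\mathbb C^T$ put
\[
f_t=z_0+\sum_gt_gV_g,\qquad M_r(f_t)=A_0+\sum_gt_gA_g,
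\]
where $A_0=M_r(z_0)$ and $A_g=M_r(V_g)$. The polynomial $f_t$ is multilinear, has
degree at most four, and has at most $1+T2^{2\ell+1}\le m^2$ terms. By \eqref{eq:rec},
the matrices $A_0$ and $A_g$ are entrywise nonnegative.

Write $\alpha=(\alpha_0,\alpha')$. The matrix $A_0$ is block diagonal with respect to
$\alpha'$. Each block is a Jacobi matrix whose eigenvalues are the zeros of
$e_{r+1-|\alpha'|}$. The largest eigenvalue $\lambda_0\in(0,1)$ of $A_0$ is therefore
simple, and it belongs to the block $\alpha'=0$. Its distance to the other eigenvalues
is at least a constant $\gamma\in(0,1]$. Its unit eigenvector $v$ is positive on that
block, and the entry $v_0>0$ at $\alpha=0$ depends only on $r$.

Let $\rho=\gamma/(4m^2)$. If all $|t_g|\le\rho$, then
$\|\sum_gt_gA_g\|\le\gamma/4$. So exactly one eigenvalue $\lambda(t)$ lies within
$\gamma/2$ of $\lambda_0$. It is simple, and hence analytic in $t$ \cite{Kato}. For
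real $t$ it equals $(f_t)^{(r)}_\bK$. Cauchy's estimates give
\[
\lambda(t)=\sum_{\nu\in\mathbb N_0^T}c_\nu t^\nu,\qquad|c_\nu|\le2\rho^{-|\nu|}.
\]

Negating all variables of one wire preserves $\mu$ and $\Sigma[z]_r$. It changes the
sign of $V_g$ for exactly the two gates at the ends of the wire. Since the circuit is
connected, it follows that $c_\nu=0$ unless all $\nu_g$ have the same parity. Let
$c_*$ be the coefficient of $\prod_gt_g$. For $\epsilon>0$ with
$T(\epsilon/\rho)^2\le\frac12$, summing over the remaining odd $\nu$ gives
\begin{equation}\label{eq:diff}
\Big|\frac{\lambda(\epsilon,\epsilon,\ldots,\epsilon)-\lambda(-\epsilon,\epsilon,\ldots,\epsilon)}{2\epsilon^T}-c_*\Big|
\le\frac{2}{\rho^T}\Big(\big(1-\epsilon^2/\rho^2\big)^{-T}-1\Big)\le\frac{4T\epsilon^2}{\rho^{T+2}} .
\end{equation}

\emph{Step 3: The coefficient $c_*$.} Near $t=0$, normalize the eigenvector $v(t)$ by
$v^\top v(t)=1$. For a set $I$ of gates let $v^I$ be the coefficient of
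$\prod_{g\in I}t_g$ in $v(t)$. Then $v^\emptyset=v$, and $v^I\perp v$ otherwise. If $I$
is nonempty and proper, then the same monomial has coefficient zero in $\lambda(t)$.
For such $I$, comparing coefficients in the eigenvalue equation gives
\[
(\lambda_0-A_0)v^I=\sum_{g\in I}A_gv^{I\setminus\{g\}} .
\]
Define $G=\sum_{l\ge0}A_0^l/\lambda_0^{l+1}$ on the blocks $\alpha'\ne0$, and $G=0$ on
the block $\alpha'=0$. On the former blocks, $G$ inverts $\lambda_0-A_0$, is entrywise
nonnegative, and has diagonal entries at least one.

We claim that $v^I=G\sum_{g\in I}A_gv^{I\setminus\{g\}}$, and that on the support of
$v^I$ the total degree in the variables of each wire has the parity of the number of
its ends in $I$. This follows by induction on $|I|$. The matrix $A_g$ changes that
degree by $\pm1$ for the wires at $g$ and leaves the other wires alone, so the sum has
the stated parities. Some wire has exactly one end in $I$, so the sum is supported on
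$\alpha'\ne0$. Finally, $G$ preserves $\alpha'$, and the kernel of $\lambda_0-A_0$ is
spanned by $v$.

Now compare the coefficients of $\prod_gt_g$ and take the inner product with $v$. We
obtain
\[
c_*=\sum_{(g_1,\ldots,g_T)}v^\top A_{g_T}GA_{g_{T-1}}\cdots GA_{g_1}v,
\]
where the sum runs over all orderings of the gates. Expand each $V_g$ into its
monomials. All resulting terms are nonnegative. A term is nonzero only if every wire
variable occurs in it an even number of times, that is, if the two ends of each wire
use the same label. So $c_*=0$ if the formula is unsatisfiable.

If the formula is satisfiable, take an allowed labeling and the order of the circuit,
with sources first and sinks last. After each gate, consider the exponent vector that
is $1$ on the variables of the labeled wires currently in progress and $0$ elsewhere.
It has degree at most $r$, and it is nonzero until the last sink. The entry of $A_g$
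between consecutive vectors is at least $b_1^4=1/9$. Hence $c_*\ge v_0^2\,9^{-T}$.

\emph{Step 4: Conclusion.} Choose a power of two $\epsilon$ with
$\log(1/\epsilon)=O(T\log m)$ for which the right side of \eqref{eq:diff} is at most
$v_0^29^{-T}/4$. Two evaluations of \eqref{eq:wce} with $b=O(T^2\log m)$ then decide
satisfiability. This $b$ is polynomial in $\ell$. An algorithm as in the statement
would therefore solve $k$-SAT on $r\ell$ variables in time
$2^{\ell\max\{r-\delta,2\}}$ times a polynomial in $\ell$, including the time to write
down $f_t$. The ratio $\max\{r-\delta,2\}/r$ is less than one and independent of $k$.
This contradicts SETH.
\end{proof}

\section{Conclusions}\label{sec:concl}
For the uniform measure on the hypercube, we have identified two obstacles to making
the approach of \cite{KKP} more scalable.
\begin{enumerate}
\item With the degree as part of the input, quadratic costs already lead to a
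QMA-complete problem. The degree thus does more than interpolate between an easy
nominal problem and an NP-hard robust one. Unless $\mathrm{QMA}=\mathrm{NP}$, the
intermediate levels are harder than both.
\item For fixed $r\ge3$ and quartic costs, SETH rules out high-accuracy algorithms
whose running time is polynomially smaller than the order of the eigenvalue problem.
\end{enumerate}
The results leave several questions open.
\begin{enumerate}
\item Theorem~\ref{thm:main} uses indefinite forms, inverse-polynomial accuracy and a
level $r$ that is a large polynomial in $m$. It does not cover constant accuracy,
convex or concave costs, or other supports such as the ball.
\item Theorem~\ref{thm:seth} requires a number of correct bits that is polylogarithmic
in $m$. It determines the best exponent of $m$ only up to a factor of three.
\item We do not know whether the case of affine costs can be solved in time polynomial
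in both $m$ and $r$.
\end{enumerate}

\end{document}
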